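# Sharpness-Aware Descent–Ascent Is Repelled by Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot sharpness-aware quantization trains a student against a data generator with SAM-SGA, which pairs sharpness-aware minimization with gradient ascent and is meant to favor flat minima. We ask which minima of the worst-case loss it keeps at a fixed perturbation radius $\beta$, and find that it keeps the sharp ones. A nondegenerate minimum is kept exactly when its curvature exceeds the curvature created by the generator's response. Otherwise, for small $\beta$ and a sufficiently fast generator, almost every initialization in the surrounding well converges to one of two nonstationary points. The worst-case gradient there is $\pm\beta\nu v+O(\beta^2)$, where $(-\nu,v)$ is the bottom eigenpair of the student's Hessian with the generator frozen. Along a valley of minima, the same mechanism causes a drift of order $\beta$, whereas ordinary SAM drifts at order $\beta^2$. We also show that isolated flat minima repel at every step-size ratio, and give a convergence bound for nonconvex-PL games whose leading error term is exact.

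## 1 Introduction

When the training data of a model are unavailable, a compressed student can be fitted on inputs from a generator that searches for disagreement with the teacher. Zhu et al. (2023) added sharpness-aware minimization (SAM; Foret et al., 2021) to this game in order to obtain flatter students. Their framework is called ZSAQ, and its optimizer SAM-SGA.

Existing theory does not say which students this optimizer selects, for two reasons. ❶ The convergence theorem for SAM-SGA ties the radius to a step size that vanishes with the horizon, so the sharpness term disappears in the limit. ❷ Analyses of SAM at a fixed radius concern one loss, while a game has two. The quantity to be minimized is the worst-case loss $\Phi(\omega)=\max_\theta f(\omega,\theta)$, but SAM probes $f(\cdot,\theta)$ with the generator frozen.

The difference between these losses reverses the intended preference. The frozen Hessian is the Hessian of $\Phi$ minus a positive semidefinite term. A flat enough minimum of $\Phi$ therefore has negative frozen curvature, and there the SAM correction points uphill. We determine where the iterates go instead. The key observation is that, to leading order, the *gradient* of $\Phi$ descends a cubic potential.

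We make three contributions. (1) We find the long-run behavior of SAM-SGA from almost every initialization in a well, both for isolated minima and for manifolds of minima. (2) We give a local stability criterion that holds at every step-size ratio and shows that SAM exchanges the roles of leader and follower. (3) We identify the exact stationarity floor on nonconvex-PL games and remove it by a sign test that needs no extra gradient.

## 2 Related Works

**Dynamics of SAM.** Near minimizers of a single loss, the gradient of SAM aligns with the top Hessian eigenvector, and the iterates move toward flatter minima by $O(\eta\beta^2)$ per step of size $\eta$ (Bartlett et al., 2023; Wen et al., 2023). On $l$-smooth nonconvex losses, a fixed radius leaves a gradient floor of order $l\beta$, attained by specific examples (Si and Yun, 2023; Adly and Le, 2026). Adly and Le remove it by shrinking the radius near stationarity. SAM is also attracted to saddles (Kim et al., 2023; Compagnoni et al., 2023), and Theorem 4.2 uses this mechanism.

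The closest work is Park et al. (2025), who construct nonstationary fixed points of SAM and give conditions for their local attraction. Their construction uses a large radius, and such points cannot exist for a convex loss. Ours occur at every small radius, even when $\Phi$ is a strongly convex quadratic, and they attract almost every initialization.

**Equilibrium selection in games.** Descent–ascent with a fast maximizer converges locally to every strict local minimax point (Jin et al., 2020; Fiez and Ratliff, 2021). A step-size ratio above the condition number suffices (Li et al., 2022). These points need not be Nash equilibria, and generative games may have no Nash equilibrium (Farnia and Ozdaglar, 2020). We show that adding SAM loses precisely the non-Nash ones.

**Tools.** Our potential is the cubic model of Nesterov and Polyak (2006) without its linear term. Carmon and Duchi (2019) analyze gradient descent on that model. We also use two-timescale reduction (Borkar, 1997) and the classical invariant-cone method.

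## 3 Methodology

**The game.** Let $\omega\in\mathbb R^d$ parameterize the student and $\theta\in\mathbb R^m$ the generator. In ZSAQ, $f(\omega,\theta)$ is the expected squared difference between teacher and student on generated inputs. We allow a general smooth $f$.

**Algorithm.** Put $g_t=\nabla_\omega f(\omega_t,\theta_t)$ and $n_t=g_t/\|g_t\|$, with $n_t$ any unit vector if $g_t=0$. SAM-SGA is
$$
\begin{aligned}
\tilde g_t&=\nabla_\omega f(\omega_t+\beta n_t,\theta_t),\\
\omega_{t+1}&=\omega_t-\eta\tilde g_t+\eta\xi_t,\qquad \|\xi_t\|\le\delta,\\
\theta_{t+1}&=\theta_t+\gamma\nabla_\theta f(\omega_t,\theta_t).
\end{aligned}\tag{1}
$$
The errors $\xi_t$ are arbitrary. Rounding to a grid of spacing $\Delta$ is covered by $\delta=\sqrt d\,\Delta/\eta$. We write $\varepsilon=\eta/\gamma$.

**Two Hessians.** Let $\theta^*(\omega)$ be the generator's best response. At $(\omega,\theta^*(\omega))$ set
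$$
A=\nabla^2_{\omega\omega}f,\qquad B=\nabla^2_{\omega\theta}f,\qquad D=-\nabla^2_{\theta\theta}f .
$$
Implicit differentiation gives
$$
H:=\nabla^2\Phi=A+R,\qquad R:=BD^{-1}B^\top\succeq0 .
$$
We call $A$ the frozen Hessian and $R$ the response curvature.

**A cubic potential.** A fast generator stays near $\theta^*(\omega)$, which suggests the reduced flow
$$
\dot\omega=F(\omega):=-\nabla_\omega f\Big(\omega+\beta\frac{\nabla\Phi(\omega)}{\|\nabla\Phi(\omega)\|},\,\theta^*(\omega)\Big).\tag{2}
$$
For quadratic $f$, the scaled gradient $u=\nabla\Phi/\beta$ then satisfies
$$
\dot u=-\frac{H\,\nabla V(u)}{\|u\|},\qquad V(u)=\tfrac13\|u\|^3+\tfrac12u^\top Au .\tag{3}
$$
If $A\succ0$, then $V$ is minimized at $0$. If $A$ has a simple bottom eigenvalue $-\nu<0$ with unit eigenvector $v$, then $V$ is minimized at $\pm\nu v$.

**Remark.** The ZSAQ objective does not call for this displacement. In a quadratic game with $H\succ0$, centered at the minimum, that objective is a constant plus
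$$
\tfrac12\omega^\top H\omega+\max_{\|\epsilon\|\le\beta}\big(\epsilon^\top H\omega+\tfrac12\epsilon^\top A\epsilon\big).
$$
This function is even and strictly convex, so its only minimizer is $0$.

## 4 Optimization

We now treat the discrete iteration (1) on nonquadratic games. All proofs are in the Appendix.

**Assumption 4.1.** The function $f$ is $C^\infty$. On an open subset of $\mathbb R^d$ there is a smooth map $\theta^*$ with $\nabla_\theta f(\omega,\theta^*(\omega))=0$. For some $\mu,l,r_0>0$, we have $\mu I\preceq-\nabla^2_{\theta\theta}f\preceq lI$ whenever $\|\theta-\theta^*(\omega)\|\le r_0$. We set $\Phi(\omega)=f(\omega,\theta^*(\omega))$.

**Assumption 4.2.** The *well* $\Omega$ is a compact connected component of $\{\Phi\le\Phi^*+h\}$, where $h>0$. The critical points of $\Phi$ in $\Omega$ form a compact connected smooth manifold $\Gamma$ without boundary, possibly a single point. At every $p\in\Gamma$, we have $\Phi(p)=\Phi^*$ and $\ker H(p)=T_p\Gamma$.

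Let $P_T$ and $P_N$ be the orthogonal projections onto $T_p\Gamma$ and the normal space $N_p$. Let $A_N$ be the restriction of $P_NA$ to $N_p$.

**Assumption 4.3.** At every $p\in\Gamma$, $A_N$ is invertible and its negative eigenvalues are simple.

**Remark.** Assumption 4.1 is local because a nonnegative discrepancy cannot be strongly concave on all of $\mathbb R^m$. For an isolated minimum, $A_N=A$ and Assumption 4.3 holds generically.

**Definition 4.1.** The well is *sharp* if $A_N\succ0$, that is, if $x^\top Hx>x^\top Rx$ for all nonzero normal vectors $x$. Otherwise it is *flat*. In that case $-\nu<0$ denotes the least eigenvalue of $A_N$, and $v$ a corresponding unit eigenvector.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, there are $\beta_0,C>0$ with the following property. Fix $\beta\in(0,\beta_0)$. For almost every $\omega_0\in\Omega$ there is $\varepsilon_0>0$ such that every run of (1) with*
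$$
\|\theta_0-\theta^*(\omega_0)\|\le r_0,\qquad \gamma\le1/l,\qquad \varepsilon,\delta\le\varepsilon_0
$$
*behaves as follows.*

*(a) In a sharp well, $\limsup_t\|\nabla\Phi(\omega_t)\|\le C(\varepsilon\beta+\delta)$.*

*(b) In a flat well, for all large $t$,*
$$
\|\nabla\Phi(\omega_t)-\beta\nu v\|\le C\beta^2,\qquad
\Big\|\frac{\omega_{t+1}-\omega_t}{\eta}-\beta P_TRv\Big\|\le C\beta^2 .
$$
*Here $\nu,v,R,P_T$ are evaluated at the point of $\Gamma$ nearest to $\omega_t$, with a suitable sign for $v$.*

*(c) If the well is flat and $\Gamma=\{\omega^*\}$, there are two points*
$$
\omega_\pm=\omega^*\pm\beta\nu H^{-1}v+O(\beta^2),
$$
*independent of the step sizes, and $\limsup_t\|\omega_t-\omega_\pm\|\le C\delta$ for one of them. When $\delta=0$, the convergence is linear.*

*The same conclusions hold if each of the three gradients in (1) carries an arbitrary error of norm at most $\delta$.*

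**Remark.** Without an adversary, $R=0$ and only (a) occurs. In (c) the excess loss is $\frac12\beta^2\nu^2v^\top H^{-1}v+O(\beta^3)$, and smaller steps do not reduce it. In (b) the drift changes sign with $v$, so its direction depends on the side of the valley on which the run settles.

The repulsion does not require a fast generator.

**Theorem 4.2.** *Let $z^*$ be a critical point of a smooth $f$ at which $A$ and $S=D+B^\top A^{-1}B$ are invertible. Fix any ratio $\tau=\gamma/\eta>0$. There are $0<c<c_1$ and $C>0$ such that the following holds for $\beta\le c$, $\delta\le c\beta$ and $\eta\le r\le c$. Start $z_t=(\omega_t,\theta_t)$ in the ball of radius $r\beta$ about $z^*$.*

*(a) If $S\succ0$, then $\limsup_t\|z_t-z^*\|\le C\eta\beta$.*

*(b) Otherwise the run leaves the ball of radius $c_1\beta$, except for starting points in a set of relative volume at most $C(r+\eta/r)$.*

*Moreover, in the setting of Theorem 4.1(c), if $\tau>\nu/\mu$ and $\beta,\eta$ are small enough, then both points $(\omega_\pm,\theta^*(\omega_\pm))$ are locally exponentially stable for (1) with $\delta=0$.*

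**Remark.** Solve $\nabla_\omega f=0$ for $\omega$ and substitute the solution into $f$. The resulting function of $\theta$ has Hessian $-S$. Stability is thus decided as though the generator moved first, whatever the step-size ratio.

At a strict local minimax point, $\nabla^2f$ is congruent to both $\operatorname{diag}(H,-D)$ and $\operatorname{diag}(A,-S)$. By Sylvester's law of inertia, $S\succ0$ if and only if $A\succ0$, which is the strict local Nash condition. If $\nabla f$ is $l$-Lipschitz and $\kappa=l/\mu$, the last assertion covers every $\tau>\kappa$, including the ratio $64\kappa^2$ of Zhu et al.

Finally, negative frozen curvature is the only source of a floor that survives timescale separation. The next theorem does not use Assumptions 4.1–4.3.

**Theorem 4.3.** *Let $\nabla f$ be $l$-Lipschitz. Let the maximum $\Phi=\max_\theta f$ be attained and bounded below, and suppose that $\|\nabla_\theta f\|^2\ge2\mu(\Phi-f)$ with $\kappa=l/\mu\ge1$. Suppose that $f(\cdot,\theta)+\frac{\bar\nu}2\|\cdot\|^2$ is convex for every $\theta$, where $0\le\bar\nu\le l$. If $\gamma\le1/l$ and $\varepsilon\le1/(64\kappa^2)$, then for all $\beta>0$ and $T\ge1$,*
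$$
\Big(\frac1T\sum_{t<T}\|\nabla\Phi(\omega_t)\|^2\Big)^{1/2}
\le\bar\nu\beta+16\kappa\sqrt\varepsilon\,l\beta+3\delta+3\sqrt{\frac{\Psi_0}{\eta T}},
$$
*where $\Psi_0=2\Phi(\omega_0)-\inf\Phi-f(\omega_0,\theta_0)$. If $\tilde g_t$ is replaced by $g_t$ whenever $\langle\tilde g_t-g_t,g_t\rangle<0$, the bound holds without the term $\bar\nu\beta$.*

**Remark.** The coefficient of $\bar\nu\beta$ cannot be reduced. A flat quadratic game has fixed points with $\|\nabla\Phi\|=\nu\beta$ exactly, and there one can take $\bar\nu=\nu$. The sign test leaves SAM unchanged wherever the frozen loss is convex along the perturbation.

## 5 Examples

**A generator that tracks the student.** Let $f=\Phi(\omega)-\frac\lambda2\|\theta-\omega\|^2$, so that $R=\lambda I$. By Theorem 4.2, every nondegenerate minimum with $\lambda_{\max}(H)<\lambda$ repels SAM-SGA. Every minimum with $\lambda_{\min}(H)>\lambda$ retains it.

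**Compressing a linear layer.** Take the teacher $\operatorname{diag}(a,b)$ with $a>b>0$. Take the rank-one student $a\,e_\omega e_\omega^\top$, where $e_\omega=(\cos\omega,\sin\omega)$. The generator outputs $(\sin\theta,\cos\theta)$, and $f$ is half the squared output error. The student $\omega=0$ is globally optimal by the Eckart–Young theorem. Expanding at the origin,
$$
f=\tfrac12b^2+\tfrac12a(a-2b)\omega^2-ab\,\omega\theta-\tfrac12b^2\theta^2+O(\|(\omega,\theta)\|^4).
$$
Hence $A=a(a-2b)$ and $H=2a(a-b)$. SAM-SGA keeps the optimal student when $a>2b$. When $b<a<2b$, its limits are
$$
\omega_\pm=\pm\beta\,\frac{2b-a}{2(a-b)}+O(\beta^2).
$$
The coefficient of $\beta$ is unbounded as the minimum flattens.

**Perpetual motion in a valley.** In polar coordinates $\omega=(r,\varphi)$ near the unit circle, let
$$
f=\tfrac\lambda2(r-1)^2-\tfrac12\big\|\theta-(\cos(\varphi+r),\sin(\varphi+r))\big\|^2,\qquad0<\lambda<1 .
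$$
On the circle, $R=(e_r+e_\varphi)(e_r+e_\varphi)^\top$, so $\nu=1-\lambda$ and $v=\pm e_r$. By Theorem 4.1(b), the student circles forever with velocity $\pm\beta e_\varphi+O(\beta^2)$. It moves counterclockwise outside the valley and clockwise inside it. The game is invariant under joint rotations, so all of its minima are equally flat.

## 6 Conclusion

SAM-SGA retains a minimum of the worst-case loss when that minimum is sharper than the generator's response. At a flatter minimum, it drives the worst-case gradient to the direction of most negative frozen curvature, with a length fixed by that curvature and the radius. This determines its limit points, its drift along valleys and its stationarity floor.

## Limitations

Theorem 4.1 needs a small radius and a timescale separation that depends on the radius and the initialization. For a fixed step-size ratio we identify the attractors only locally. Rounding and gradient errors must be small, so coarse grids and noise-dominated minibatches are not covered. We ran no experiments and make no claim about how often flat wells occur in language models.

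## A Appendix

The constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on the game, the well and $r_0$, and in Section A.5 also on $\tau$.

Near $\Gamma$, let $p$ be the point of $\Gamma$ nearest to $\omega$. Then $\nabla\Phi(\omega)=H(p)(\omega-p)+O(\|\omega-p\|^2)$, and $H(p)$ is positive definite on $N_p$. By compactness, on all of $\Omega$,
$$
\Phi-\Phi^*\asymp\|\nabla\Phi\|^2\asymp\operatorname{dist}(\omega,\Gamma)^2 .\tag{4}
$$
The boundary $\partial\Omega$ is a regular level set and hence null. We assume $\omega_0\notin\partial\Omega$.

### A.1 Tracking the Reduced Flow

Put $G_t=\|\nabla\Phi(\omega_t)\|$ and $y_t=\|\theta_t-\theta^*(\omega_t)\|$. Gradient errors of norm at most $\delta$ are allowed throughout Sections A.1–A.4. Note that $\eta\le\varepsilon/l$.

**Lemma A.1.** *For small $\varepsilon,\delta$, as long as the iterates remain in $\Omega$,*
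$$
\|\omega_{t+1}-\omega_t\|\le C\eta(G_t+\beta+y_t+\delta),\qquad
y_{t+1}\le(1-\gamma\mu)y_t+C\|\omega_{t+1}-\omega_t\|+\gamma\delta,\tag{5}
$$
$$
y_t\le(1-\gamma\mu)^tr_0+C(\varepsilon+\delta),\tag{6}
$$
*and, if $G_t>0$,*
$$
\omega_{t+1}=\omega_t+\eta F(\omega_t)+\eta\,O\big((1+\beta/G_t)(y_t+\delta)\big).\tag{7}
$$
*If the solution $\omega(\cdot)$ of (2) from $\omega_0$ stays in $\operatorname{int}\Omega\setminus\Gamma$ on $[0,T]$, then $\max_{\eta t\le T}\|\omega_t-\omega(\eta t)\|\to0$ as $\varepsilon,\delta\to0$, uniformly in $\gamma$, $\theta_0$ and the errors.*

*Proof.* While $y_t\le r_0$, an exact ascent step contracts the distance to $\theta^*(\omega_t)$ by the factor $1-\gamma\mu$. Lipschitz continuity of $\nabla f$ and $\theta^*$ then gives (5). Hence $y_{t+1}\le(1-\gamma\mu)y_t+C\gamma\mu(\varepsilon+\delta)$, which preserves $y_t\le r_0$ and gives (6).

Equation (7) follows from
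$$
\|n_t-\nabla\Phi(\omega_t)/G_t\|\le2\|g_t-\nabla\Phi(\omega_t)\|/G_t\le C(y_t+\delta)/G_t .
$$
Near the given trajectory, $F$ is Lipschitz and $\|\nabla\Phi\|$ is bounded below. Also $\eta\sum_{\eta t\le T}(y_t+\delta)\le C(T+1)(\varepsilon+\delta)$ by (6). The discrete Gronwall inequality proves the last claim. ∎

### A.2 Sharp Case

We prove Theorem 4.1(a). Write $G=\|\nabla\Phi\|$ and $n=\nabla\Phi/G$. Then
$$
-\langle\nabla\Phi,F\rangle=G^2+\beta G\,(n^\top An+O(\beta)).
$$
Near $\Gamma$, the vector $n$ lies within $O(G)$ of $N_p$. So $n^\top An\ge c$ on a fixed neighborhood of $\Gamma$, and $G\ge c$ outside it. For small $\beta$, it follows that $-\langle\nabla\Phi,F\rangle\ge cG(G+\beta)$ on $\Omega\setminus\Gamma$.

During the first $\lceil\sqrt\varepsilon/\eta\rceil$ steps the student moves by $O(\sqrt\varepsilon)$, so it stays in $\Omega$. Afterwards, (6) gives $y_t+\delta\le C(\varepsilon+\delta)\le\beta$. Taylor's theorem with (5) and (7) yields
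$$
\Phi(\omega_{t+1})\le\Phi(\omega_t)-\eta(G_t+\beta)\big(cG_t-C(y_t+\delta+\eta\beta)\big).
$$

Suppose that $y_t\le\bar y\le\beta$ from some time on, and put $\sigma=\bar y+\delta+\eta\beta$. For a large constant $C_1$, a step with $G_t\ge C_1\sigma$ lowers $\Phi$ by at least $c\eta\beta\sigma$. Any other step has $G_{t+1}\le C\sigma$ by (5). The steps are too short to reach another component of the sublevel set, so the run stays in $\Omega$. By (4),
$$
\limsup G_t\le C(\limsup y_t+\delta+\eta\beta).
$$
Finally, (5) gives $\limsup y_t\le C\varepsilon(\limsup G_t+\beta)+C\delta$. Combining the two bounds proves (a). ∎

### A.3 The Reduced Flow in a Flat Well

Put $u=\nabla\Phi(\omega)/\beta$, and change time by multiplying $F$ by $\|u\|$. With primes denoting the new time derivative, Taylor's theorem gives
$$
\omega'=-\beta Y(\omega,u),\qquad Y=\|u\|u+A(\omega)u+\beta\|u\|\,\rho(\omega,u/\|u\|,\beta),\tag{8}
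$$
where $\rho$ is smooth. Set $Y(\omega,0)=0$. On bounded sets, the last term of $Y$ is $O(\beta)$-Lipschitz in $(\omega,u)$. Thus (8) defines a locally Lipschitz vector field that vanishes on $\Gamma$. Orbits starting outside $\Gamma$ never meet it.

We have $\Phi'\le-\beta^2\|u\|^2(\|u\|-C)$. By (4), for a large constant $C_0$ and small $\beta$, every orbit in $\Omega$ enters and stays in
$$
U=\{\omega\in\Omega:\Phi(\omega)-\Phi^*\le C_0\beta^2\}.
$$
We choose $C_0$ so that also $\|u\|>\max_\Gamma\nu+1$ on $\partial U$. In $U$, the vector $u$ is bounded, and $\|\omega-p\|$, $\|p'\|$ and $\|P_Tu\|$ are $O(\beta)$. From now on we evaluate $H$, $A$ and the potential $V$ of (3) at $p$. Then
$$
u'=-H\nabla V(u)+O(\beta).\tag{9}
$$

Write the negative eigenvalues of $A_N$ as $-\nu_j$, with unit eigenvectors $v_j$, where
$$
0=:\nu_0<\nu_1<\dots<\nu_k=\nu .
$$
By Assumption 4.3, $k$ is constant on $\Gamma$, each $\nu_j$ is smooth, and each $v_j$ is locally smooth up to sign. The critical points of $V|_{N_p}$ solve $\|u\|u+A_Nu=0$. They form the sets $Z_0=\{0\}$ and $Z_j=\{\pm\nu_jv_j\}$, and $V=-\nu_j^3/6$ on $Z_j$.

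Let $d_j=\operatorname{dist}(u,Z_j)$. Fix a small $r>0$, independent of $\beta$, such that these $2k+1$ points are more than $10r$ apart for every $p$. The following lemmas hold when $r$ is small enough and $\beta$ is small in terms of $r$.

**Lemma A.2.** *For each orbit there is an index $j$ such that $d_j\le r$ at all large times.*

*Proof.* Let $W_j=V(u)+\nu_j^3/6$ and $d_*=\min_id_i$. By (9),
$$
W_j'\le-c\|P_N\nabla V(u)\|^2+C\beta .
$$
By compactness, for each $s>0$ there is $a(s)>0$, independent of $\beta$, such that $W_j'\le-a(s)$ whenever $d_*\ge s$ and $\beta$ is small in terms of $s$.

The function $d_*$ changes at bounded speed. So a passage from $d_*=r/2$ to $d_*=r$ within $\{d_*\ge r/2\}$ lowers every $W_j$ by at least some $b>0$ independent of $\beta$. Choose $r_1<r/2$ so that $d_j\le r_1$ implies $|W_j|\le b/3$.

Call a maximal time interval with $d_*>r_1$ an excursion, and call it long if $d_*$ reaches $r$. During an excursion, every $W_j$ decreases at rate at least $a(r_1)$. Since $W_j$ is bounded, every excursion ends.

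Consider a long excursion that begins with $d_j=r_1$ and ends with $d_i=r_1$. At its end,
$$
W_j\le-2b/3<-b/3\le W_i,
$$
so $\nu_j<\nu_i$ and $j<i$. Between long excursions $d_*<r$, and the nearest index cannot change. Hence there are only finitely many long excursions. ∎

For $\zeta\in Z_j$, let $L=\nabla^2V(\zeta)$. This is $A$ if $j=0$, and $A+\nu_j(I+v_jv_j^\top)$ otherwise. By Assumption 4.3, its compression to $N_p$ is invertible. The compression is positive definite if $j=k$, while $v_k^\top Lv_k=\nu_j-\nu_k<0$ if $j<k$.

**Lemma A.3.** *For almost every initial point, the index in Lemma A.2 is $k$.*

*Proof.* Fix $j<k$. Let $\Sigma$ be the closed set of points of $U$ whose entire forward orbit has $d_j\le r$. Take two orbits $\omega,\bar\omega$ in $\Sigma$, with scaled gradients $u,\bar u$. Evaluate all matrices at the projection $p$ of $\omega$, and let $\zeta\in Z_j$ be nearest to $u$. Put
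$$
x=(\bar\omega-\omega)/\beta,\qquad w=Hx,\qquad q=-w^\top Lw-\sigma\|P_Tx\|^2,
$$
where $\sigma\in(0,1)$ will be fixed below. As long as
$$
\|x\|\le1\quad\text{and}\quad\|\bar u-u\|\le4r,\tag{10}
$$
we have $\bar u-u=w+O(\beta\|x\|)$. Since $\nabla^2V$ is Lipschitz, (8) gives $x'=-Lw+O((r+\beta)\|x\|)$. The matrices $H,L,P_T$ change at rate $O(\beta)$. Therefore
$$
q'\ge2(Lw)^\top H(Lw)-C\sigma\|P_Tx\|\|w\|-C(r+\beta)\|x\|^2 .
$$
The first term is at least $c\|w\|^2$, because $w\in N_p$ and the compression of $L$ is invertible. If $q>0$, then $\|x\|\le C\|w\|/\sqrt\sigma$, and so
$$
q'\ge\big(c-C\sqrt\sigma-C(r+\beta)/\sigma\big)\|w\|^2 .
$$
Choose $\sigma$ small, and then $r$ and $\beta$ small. Then $q'\ge cq$ whenever $q>0$ and (10) holds.

Suppose that initially $q>0$ and (10) holds strictly. While (10) holds, the projections of the two orbits are $O(\beta)$ apart, so $\bar u$ is within $2r$ of $Z_j(p)$. It is also within $5r$ of $\zeta$, and hence within $2r$ of $\zeta$. Thus
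$$
\|\bar u-u\|\le3r,\qquad\|x\|\le C(r+\beta)/\sqrt\sigma\le\tfrac12 .
$$
So (10) holds forever. Then $q\to\infty$ while $x$ stays bounded, a contradiction.

Consequently, near each of its points $\omega$, the set $\Sigma$ misses the open cone $\omega+\{q>0\}$. This cone is nonempty, as one sees by taking $x\in N_p$ with $Hx=v_k$. By the Lebesgue density theorem, $\Sigma$ is null. Its preimages under the integer-time flow maps are null too, since these maps have locally Lipschitz inverses. ∎

Where $d_k<2r$, choose the sign of $v$ so that $\nu v$ is nearest to $u$. Define $w=P_Nu-\nu v$ and $E=w^\top H^+w$, where $H^+$ is the pseudoinverse. Then $E$ is a smooth function of $\omega$, $E\asymp\|w\|^2$, and $d_k=\|w\|+O(\beta)$.

**Lemma A.4.** *There is $C_2$ such that $E'\le-c\beta^2$ whenever $d_k\le r$ and $E\ge C_2\beta^2$.*

*Proof.* Since $H\nabla V(\nu v)=0$, equation (9) gives $w'=-HLw+O(\|w\|^2+\beta)$. Hence, for small $r$,
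$$
E'=-2w^\top Lw+O(\|w\|^3+\beta\|w\|)\le-cE+C\beta^2 .\qquad∎
$$

### A.4 Flat Case

**Proof of Theorem 4.1(b).** By Lemmas A.2–A.4, for almost every $\omega_0$ the solution of (2) avoids $\Gamma$ and satisfies $d_k\le r$ and $E\le C_2\beta^2$ after some time $T\ge1$. By Lemma A.1, for small $\varepsilon,\delta$ the iterate at $t_1=\lceil T/\eta\rceil$ lies in
$$
\mathcal T=\{\omega\in U:\ d_k\le r,\ E\le2C_2\beta^2\}.
$$
On $\mathcal T$ we have $u=\nu v+O(\beta)$. So the constraints $\omega\in U$ and $d_k\le r$ hold strictly there, and $\|u\|\asymp1$.

For $t\ge t_1$, while the run is in $\mathcal T$, equations (6) and (7) give
$$
\omega_{t+1}-\omega_t=\eta\big(F(\omega_t)+O(\varepsilon+\delta)\big).\tag{11}
$$
Take $\varepsilon,\delta$ small in terms of $\beta$. By Lemma A.4, a step from $E\ge C_2\beta^2$ then lowers $E$. Any other step changes $E$ by less than $C_2\beta^2$. The run therefore stays in $\mathcal T$, which proves the first estimate.

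On $\mathcal T$, we have $F=-\beta(\nu v+Av)+O(\beta^2)$. Since $P_NAv=-\nu v$ and $P_TH=0$,
$$
-(\nu v+Av)=-P_TAv=P_TRv .
$$
With $\varepsilon+\delta\le\beta^2$, equation (11) gives the second estimate. ∎

**Proof of Theorem 4.1(c).** Put $x=(\omega-\omega^*)/\beta$. Near $x=\pm\nu H^{-1}v$,
$$
F/\beta=-Hx-AHx/\|Hx\|+O(\beta)
$$
in the $C^1$ norm. The leading field vanishes at these two points. Its Jacobian there is $-MH$, where
$$
M=I+A(I-vv^\top)/\nu\succ0 .
$$
The implicit function theorem gives zeros $\omega_\pm$ of $F$ with the stated expansion. The points $(\omega_\pm,\theta^*(\omega_\pm))$ are fixed by the error-free iteration for all step sizes.

The iterate $\omega_{t_1}$ lies within $O(\beta^2)$ of one of these zeros. For that zero, put $X=\|H^{1/2}(\omega-\omega_\pm)\|$. If $X\le c_0\beta$, the Jacobian of $F$ is $-MH+O(c_0+\beta)$. For a small constant $c_0$, this implies
$$
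(\omega-\omega_\pm)^\top HF\le-cX^2,\qquad\|F\|\le CX .
$$
Equations (5) and (7) now give
$$
X_{t+1}\le(1-c\eta)X_t+C\eta(y_t+\delta),\qquad
y_{t+1}\le(1-\gamma\mu)y_t+C\eta(X_t+y_t)+C\gamma\delta .
$$
With this value of $C$, set $\Lambda_t=X_t+(3C/\mu)\varepsilon y_t$. Since $\varepsilon\gamma=\eta$, for small $\varepsilon$ we obtain
$$
\Lambda_{t+1}\le(1-c\eta/2)\Lambda_t+C'\eta\delta .
$$
As $\Lambda_{t_1}=O(\beta^2)$, the bound $X_t\le c_0\beta$ persists. The claim follows. ∎

### A.5 Arbitrary Step-Size Ratios

We prove Theorem 4.2. Translate $z^*$ to $0$. The estimates below hold while $\|z_t\|\le c_1\beta$, where $c_1\le1$.

**The student's gradient collapses.** Taylor expansion gives
$$
g_{t+1}=g_t-\eta\beta A^2n_t+\eta\,O(\|z_t\|+\beta^2+\delta).
$$
Let $a=\lambda_{\min}(A^2)>0$. Choose $c_1$ and $c$ so that the remainder has norm at most $a\eta\beta/2$. Then
$$
\|g_{t+1}\|^2\le\|g_t\|^2-a\eta\beta\|g_t\|+C\eta^2\beta^2,
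$$
and hence
$$
\|g_{t+1}\|\le\max\{\|g_t\|-a\eta\beta/4,\ C\eta\beta\}.\tag{12}
$$
From $\omega=A^{-1}(g-B\theta)+O(\|z\|^2)$ we also get
$$
\|z\|\le C(\|g\|+\|\theta\|),\qquad\nabla_\theta f=-S\theta+O(\|g\|+\|\theta\|^2).\tag{13}
$$
By (12), $\|g_t\|\le C\eta\beta$ from some time $t_1\le Cr/\eta$ onward. Up to $t_1$, (12), (13) and Gronwall's inequality give $\|z_t\|\le Cr\beta<c_1\beta$. Thus $\|\theta_{t_1}-\theta_0\|\le Cr^2\beta$.

**The generator leads.** For $t\ge t_1$,
$$
\theta_{t+1}=(I-\tau\eta S)\theta_t+\eta\,O(e_t),\qquad e_t=\eta\beta+\|\theta_t\|^2 .
$$
If $S\succ0$, then $\|\theta_{t+1}\|\le(1-b\eta)\|\theta_t\|+C\eta^2\beta$ for some $b>0$. Together with (13), this keeps the run in the ball and proves (a).

Otherwise, let $\alpha_t$ and $s_t$ be the norms of the components of $\theta_t$ in the negative and positive eigenspaces of $S$. For some $b>0$,
$$
\alpha_{t+1}\ge(1+b\eta)\alpha_t-C\eta e_t,\qquad s_{t+1}^2\le(1-b\eta)s_t^2+C\eta\beta e_t .
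$$
Put $m_t=\alpha_t-s_t^2/\beta$. Since $\|\theta_t\|^2\le\beta(\alpha_t+s_t^2/\beta)$,
$$
m_{t+1}-m_t\ge(b-C\beta)\eta\,(\alpha_t+s_t^2/\beta)-C\eta^2\beta\ge\tfrac12b\eta\,m_t-C\eta^2\beta .
$$
A run that never leaves the ball has bounded $m_t$, which forces $m_{t_1}\le C\eta\beta$. It follows that $\alpha_0\le C(\eta+r^2)\beta$. This confines $z_0$ to a slab of relative volume at most $C(r+\eta/r)$ and proves (b).

**Stability of the displaced points.** At either point, $\|g\|=\beta\nu+O(\beta^2)$ and $n=\pm v+O(\beta)$. The Jacobian of (1) is therefore $I-\eta(K+O(\beta))$, where
$$
K=\begin{pmatrix}MA&MB\\-\tau B^\top&\tau D\end{pmatrix}.
$$
It suffices to show that every eigenvalue of $K$ has positive real part. As in Li et al. (2022), we treat real and nonreal eigenvalues separately.

Suppose $-s$ is an eigenvalue with $\operatorname{Re}s\ge0$ and eigenvector $(x,y)$. Then $y=(D+s/\tau)^{-1}B^\top x$, so $x\ne0$. Normalize $x^*M^{-1}x=1$, and put $\alpha=x^*Ax$. The matrix $M$ commutes with $A$ and is at most $I$ on the negative eigenspaces of $A$. Hence $\alpha\ge-\nu$.

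Diagonalizing $D$, whose eigenvalues satisfy $\mu_i\ge\mu$, gives
$$
s+\alpha+\sum_i\frac{b_i}{\mu_i+s/\tau}=0,\tag{14}
$$
where $b_i\ge0$ and $\sum_ib_i/\mu_i=x^*Rx>-\alpha$.

If $s$ is not real, the imaginary part of (14) gives $\sum_ib_i/|\mu_i+s/\tau|^2=\tau$. The real part is then at least $\tau\mu-\nu>0$, a contradiction.

If $s$ is real, put $\lambda=\tau\mu/(\tau\mu+s)$. The sum in (14) is at least $\lambda x^*Rx>-\lambda\alpha$. So the left side exceeds
$$
s+(1-\lambda)\alpha\ge s-\frac{\nu s}{\tau\mu+s}\ge0,
$$
again a contradiction. ∎

### A.6 PL Condition

We prove Theorem 4.3 using two known consequences of its hypotheses.

- The function $\Phi$ is $2\kappa l$-smooth, and $\nabla\Phi(\omega)=\nabla_\omega f(\omega,\theta^*)$ for every maximizer $\theta^*$ (Nouiehed et al., 2019, Lemma A.5; see also Yang et al., 2022).
- The gap satisfies $\Phi(\omega)-f(\omega,\theta)\ge\frac\mu2\operatorname{dist}(\theta,\arg\max f(\omega,\cdot))^2$ (Karimi et al., 2016).

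Put
$$
s_t=\frac{\omega_t-\omega_{t+1}}\eta,\qquad b_t=\sqrt{2\kappa l\,\big(\Phi(\omega_t)-f(\omega_t,\theta_t)\big)} .
$$
The two facts give $\|g_t-\nabla\Phi(\omega_t)\|\le b_t$.

The ascent step multiplies the gap at $\omega_t$ by at most $1-\gamma\mu$. The function $\Phi-f(\cdot,\theta_{t+1})$ is nonnegative and $3\kappa l$-smooth, so its square root is $\sqrt{3\kappa l/2}$-Lipschitz. Therefore
$$
b_{t+1}\le(1-\gamma\mu/2)\,b_t+2\kappa l\eta\|s_t\| .
$$

Let $\bar G,\bar b,\bar s$ be the root mean squares of $G_t,b_t,\|s_t\|$ over $t<T$. Set
$$
\chi=\kappa^2\varepsilon\le\tfrac1{64},\qquad Q=\sqrt{\Psi_0/(\eta T)},\qquad J=\bar G+l\beta+\delta+Q .
$$
Unrolling the recursion and applying Young's convolution inequality gives $\bar b\le2\sqrt\chi\,Q+4\chi\bar s$. Also $\bar s\le\bar G+\bar b+l\beta+\delta$. Hence
$$
\bar s\le\tfrac{16}{15}J,\qquad\bar b\le2\sqrt\chi\,Q+5\chi J .\tag{15}
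$$

Smoothness and weak convexity give
$$
\|\tilde g_t-g_t\|\le l\beta,\qquad\langle g_t,\tilde g_t-g_t\rangle\ge-\bar\nu\beta\|g_t\| .\tag{16}
$$
Consequently,
$$
\langle\nabla\Phi(\omega_t),s_t\rangle\ge G_t^2-(\bar\nu\beta+\delta)G_t-b_t(G_t+2l\beta).
$$
Sum the descent inequality
$$
\Phi(\omega_{t+1})\le\Phi(\omega_t)-\eta\langle\nabla\Phi(\omega_t),s_t\rangle+\kappa l\eta^2\|s_t\|^2
$$
over $t<T$. Using Cauchy–Schwarz, $\kappa l\eta\le\chi$ and (15), we obtain
$$
\bar G^2\le(\bar\nu\beta+\delta)\bar G+2J\bar b+\chi\bar s^2+Q^2
\le(\bar\nu\beta+\delta)\bar G+(Q+4\sqrt\chi\,J)^2 .
$$
Thus $\bar G\le\bar\nu\beta+\delta+Q+4\sqrt\chi\,J$. Since $4\sqrt\chi\le\frac12$, this implies $J\le4(l\beta+\delta+Q)$. Substituting back,
$$
\bar G\le\bar\nu\beta+16\sqrt\chi\,l\beta+3\delta+3Q .
$$

The proof used $\tilde g_t$ only through (16). After the sign test, (16) holds with $\bar\nu=0$, which proves the last assertion. ∎
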